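\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}

\title{Minimax Switching Regret of Adversarial Bandits in Oblivious and Adaptive Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a changing environment, a bandit algorithm should compete with sequences of arms rather than with one arm. For $K$ arms, $T$ rounds and $S$ switches, the known upper bounds on this regret have exceeded the lower bound $\sqrt{KT(S+1)}$ by logarithmic factors since 2002. We close the gap by working with rolling windows and a constant learning rate. Against an oblivious adversary, we first give an algorithm with expected regret at most $11\sqrt{KW}$ on every window of $W$ rounds in an infinite stream. This yields switching regret $11\sqrt{KT(S+1)}$ when $S$ is known. We then give a single algorithm with regret $\OO(\sqrt{KT(S+1)})$ for all $S$ at once, again with no logarithmic factor. Finally, we show that an adaptive adversary does force a logarithm. For $S\ge1$ and $T\ge K(S+1)$, the minimax regret in that setting is of order $\sqrt{KTS\ln(eT/(KS))}$.
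\end{abstract}

\section{Introduction}
In the adversarial bandit problem, a learner repeatedly plays one of $K$ arms and sees only the loss of that arm. If the best arm changes over time, the natural benchmark is the best sequence of arms with at most $S$ switches. Auer et al.\ \cite{acfs} bounded the resulting regret by $\OO(\sqrt{KT(S+1)\ln(KT)})$, and their lower bound gives $\Omega(\sqrt{KT(S+1)})$. Audibert \& Bubeck \cite{ab} removed the logarithm for $S=0$. To our knowledge, the minimax order for $S\ge1$ has remained open, even for two arms and known $S$.

We approach the question through an idea of Fang \& Klabjan \cite{fk}, who study gradient methods on infinite streams with full information. They measure the worst regret over all windows of a given length, and they keep the learning rate constant. The usual telescoping sum can then begin at any round, so the bound does not depend on where the window lies. Such bounds can be added over the segments of a switching sequence at no extra cost.

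Their argument needs the iterate to be within a bounded distance of the comparator when the window opens. For bandits, the relevant distance is a Bregman divergence, and it blows up when the probability of the comparator arm is small. The standard remedy is a floor on all probabilities. Climbing from the floor is what costs the logarithm.

We replace the floor by \emph{scouts}. At rare random times, a scout starts to compare its arm with the main learner, and it quits once its running balance is negative. A failed attempt therefore costs at most one. If an arm gains on the main learner, however, there are many rounds from which the balance never turns negative. An oblivious adversary cannot hide these rounds from a random start. A successful scout lifts its arm to probability about $1/K$, where the divergence is bounded, and its profit pays for the lift.

Our contributions are the following.
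\begin{itemize}
\item We give an algorithm, {\scshape scoutInf}, with regret at most $11\sqrt{KW}$ on every window of length $W$. This determines the order of the minimax switching regret against oblivious adversaries.
\item We give an algorithm, {\scshape autoScout}, which attains the same order for every $S$ without being told $S$. It also removes all logarithms from the rates for nonstationary stochastic bandits with an unknown number of changes or unknown total variation.
\item We prove matching upper and lower bounds against adaptive adversaries. They show that the two kinds of adversary have different minimax rates as soon as one switch is allowed.
\end{itemize}

Section 2 discusses earlier work and Section 3 states the problem. Sections 4 and 5 treat oblivious adversaries with known and unknown $S$. Section 6 treats adaptive adversaries. Full proofs are in the appendix.

\section{Related Work}
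\textit{\textbf{Rolling windows:}} Regret on intervals was introduced by Hazan \& Seshadhri \cite{hs}. Daniely et al.\ \cite{dgs} ask for optimal regret on all interval lengths at once, and they show that bandit feedback does not permit this. Fang \& Klabjan \cite{fk} fix the length and obtain bounds that are uniform over an infinite stream, building on the analysis of Zinkevich \cite{z}. With full information, Pasteris et al.\ \cite{phmh} obtain switching regret without logarithms for all segmentations at once.\vspace{0.2cm}\\
\textit{\textbf{Known number of switches:}} The {\scshape Exp3.S} algorithm \cite{acfs} is the bandit form of fixed share \cite{hw}. The best bound we know for $S\ge1$ has order $\sqrt{KTS\ln(KT/S)}$ \cite{ab}. These analyses also apply to adaptive adversaries. By Theorem \ref{t3}, no analysis with that property can remove the logarithm.\vspace{0.2cm}\\
\textit{\textbf{Unknown number of switches:}} For stochastic losses, the optimal rate is known up to logarithmic factors \cite{ago,cllw,wl,agl,sk}. These works use randomly scheduled exploration at many scales. Marinov \& Zimmert \cite{mz} show that such adaptation is impossible against adaptive adversaries. The closest work is a preprint of Zhang \cite{zh}, which obtains $\sqrt{KT(S+1)}$ up to logarithmic factors for all $S$ against oblivious adversaries. It doubles the learning rate of a main learner once auxiliary learners have gained enough over it, and {\scshape autoScout} uses the same principle. We describe that preprint from memory, and none of our proofs relies on it.\vspace{0.2cm}\\
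\textit{\textbf{Other borrowed tools:}} Our main learner is mirror descent with the Tsallis entropy \cite{ab,zs}. A scout resembles Page's cumulative sum test \cite{page}, and the rounds from which it succeeds are ladder points of the reversed walk. Paying for a larger learning rate with negative regret appears in {\scshape Corral} \cite{alns}. Reinvesting gains made against a baseline is in the spirit of \cite{ekmw}.

\section{Switching Regret and Rolling Windows}
There are $K\ge2$ arms. In round $t$ the learner plays $A_t\in[K]$ and observes only $\ell_t(A_t)$, where $\ell_t\in[0,1]^K$. The switching regret is
\[
R_T(S)=\max_{v}\ \E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(v_t)\big),
\]
where $0\le S<T$ and $v$ ranges over deterministic sequences in $[K]^T$ with at most $S$ switches. The bandit counterpart of the metric in \cite{fk} is
\[
R^{\rm win}(W)=\sup_{s\ge1}\ \max_{i\in[K]}\ \E\sum_{t=s}^{s+W-1}\big(\ell_t(A_t)-\ell_t(i)\big).
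\]

By \cite[Theorem 5.1]{acfs}, for every $n$ there is a distribution on loss sequences of length $n$ under which every algorithm has expected regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ against the best arm. Concatenate $S+1$ independent copies with $n=\lfloor T/(S+1)\rfloor$, and pad with zero losses. It follows that every algorithm has a fixed loss sequence on which
\begin{equation}\label{low}
R_T(S)\ge\tfrac1{40}\min\big\{T,\sqrt{KT(S+1)}\big\}.
\end{equation}

\section{Known Number of Switches}
\subsection{Algorithm}
A \emph{scout with target $h$} is either idle or active. An active scout holds a balance in $[0,h)$. \emph{Starting} an idle scout makes it active with balance $0$, and starting an active scout has no effect. An active scout is paid amounts in $[-1,1]$, which it adds to its balance. It \emph{fails} if the balance becomes negative and \emph{succeeds} if the balance becomes at least $h$. In both cases it turns idle.

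Algorithm \ref{a1} keeps one scout per arm. The distribution $p_t$ belongs to the main learner, which has a constant learning rate. The scouts affect $p_t$ only through step \ref{lift}.

\begin{algorithm}[H]
\caption{{\scshape scoutInf}$(B)$}\label{a1}
\begin{algorithmic}[1]
\State \textit{Parameter} $B\ge1$; set $\eta=1/(B\sqrt K)$ and let $p_1$ be uniform
\State Give each arm an idle scout with target $B$
\For{$t=1,2,\dots$}
\State Draw independently $J_t\sim p_t$, a uniform arm $i_t$, a fair bit $c_t$,
\Statex \qquad\quad and bits $\xi_{t,1},\dots,\xi_{t,K}$ of mean $1/B$
\State If $\xi_{t,i_t}=1$, start scout $i_t$
\State Play $A_t=i_t$ if $c_t=1$ and scout $i_t$ is active; otherwise play $A_t=J_t$
\State If scout $i_t$ is active, pay it $\ell_t(J_t)$ when $c_t=0$ and $-\ell_t(i_t)$ when $c_t=1$
\State $\hat\ell_t(j)=2\cdot\one\{c_t=0,J_t=j\}\,\ell_t(j)/p_{t,j}$ for all $j$
\State $q_j=\big(p_{t,j}^{-1/2}+\eta\hat\ell_t(j)\big)^{-2}$ for all $j$\label{grad}
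\State If scout $i_t$ has just succeeded, set $q_{i_t}=\max\{q_{i_t},1/K\}$\label{lift}
\State $p_{t+1,j}=(q_j^{-1/2}+\mu)^{-2}$, with $\mu>-\min_jq_j^{-1/2}$ such that $\sum_jp_{t+1,j}=1$\label{norm}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analyses}
\subsubsection*{Assumption 1:}
The adversary is oblivious: the vectors $\ell_1,\ell_2,\dots\in[0,1]^K$ are fixed before play begins.

\medskip
We allow a window to end at a stopping time, because Section 5 needs this.

\begin{theorem}\label{t1}
Under Assumption 1, for every arm $i$, round $s$ and bounded stopping time $\theta\ge s-1$, {\scshape scoutInf}$(B)$ satisfies
\begin{equation}\label{window}
\E\sum_{t=s}^{\theta}\big(\ell_t(A_t)-\ell_t(i)\big)\le 8KB+\frac{3\,\E[\theta-s+1]}{B}.
\end{equation}
If $W\ge K$, the choice $B=\sqrt{W/K}$ gives $R^{\rm win}(W)\le11\sqrt{KW}$. If $T\ge K(S+1)$, the choice $B=\sqrt{T/(K(S+1))}$ gives $R_T(S)\le11\sqrt{KT(S+1)}$.
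\end{theorem}

Appendix B contains the proof. It splits the window at the first success of scout $i$. Before that time the main learner loses at most $4KB$ to arm $i$ in expectation, however small $p_{s,i}$ is. After that time the divergence from arm $i$ starts below $2KB$, and the telescoping argument for a constant learning rate applies. Each later lift adds at most $B$ to the divergence, and the scout responsible has earned at least $B$. By \eqref{low}, the resulting rate is optimal.

\section{Unknown Number of Switches}
The best value of $B$ depends on $S$. We begin with the value for $S=0$ and halve it from time to time. A smaller $B$ increases the regret against sequences with few switches. We therefore halve $B$ only after auxiliary learners, called \emph{monitors}, have earned enough to cover the increase.

\subsection{Algorithms}
A monitor plays the following \emph{sign game} on a fixed table $r_t(i)\in[-1,1]$. In each round it either passes and receives $0$, or picks an arm $i$ and receives a fresh random sign in $\{-1,1\}$ with mean $r_t(i)$. Its \emph{earnings} are the sum of what it receives.

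In Algorithm \ref{a2}, a successful scout puts its profit into a stake $x_i$. The monitor picks arms with large stakes more often. When the stakes grow too large, it moves part of them into a bank $\Omega$. The bank pays for new scouts, so a monitor that has been profitable explores more.

\begin{algorithm}[H]
\caption{{\scshape Monitor}$(h,\omega,\Pi)$}\label{a2}
\begin{algorithmic}[1]
\State \textit{Parameters} $h\ge40$ and $Kh\le\omega\le\Pi/2$; set $H=Kh^2$ and $\Omega=\omega$
\State Give each arm $j$ an idle scout with target $h$ and a stake $x_j=0$
\For{each round $t$}
\State Draw independently a uniform arm $i_t$, a fair bit $c_t$ and a uniform $U_t\in[0,1]$
\If{$c_t=1$}
\State If $U_t\le\Omega/(h\Pi)$, start scout $i_t$
\State If scout $i_t$ is active, pick $i_t$ and pay the sign to this scout; otherwise pass
\State If the scout has just succeeded, add $h$ to $x_{i_t}$
\Else
\State Pick arm $j$ with probability $(x_j^2-1)^+/H$; pass with the remaining probability
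\State If arm $j$ was picked, add the sign to $x_j$
\EndIf
\State Replace each $x_j$ by $\dfrac{x_j}{1+\lambda_tx_j/H}$, with the least $\lambda_t\ge0$ making $\sum_jx_j^2\le H$\label{shrink}
\State Set every stake below $2$ to zero
\State $\Omega=\max\{\omega,\ \Omega-\Omega/(h\Pi)\}+\lambda_t$
\State If $\Omega\ge\Pi$ for the first time, raise the \emph{alarm}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $T\ge K$, and define
\[
h_m=2^{-m}\sqrt{T/K},\qquad P_m=2^m\sqrt{KT}=T/h_m,\qquad \sigma_j=\frac1{4j^2}.
\]
When $h_m\ge1$, let $W_m$ be the largest power of two not exceeding $Kh_m^2=T/4^m$.

Play is divided into epochs $k=0,1,\dots$. Epoch $k$ uses every \emph{depth} $d\ge1$ with $h_{k+d}\ge1$. Its \emph{blocks} of depth $d$ are the intervals $(aW_{k+d},(a+1)W_{k+d}]$ for integer $a$, restricted to the rounds from the start of the epoch through $T$. Blocks of different depths are nested. Each block of depth $d$ is \emph{marked} independently with probability $\sigma_d$. The \emph{rank} $\nu_b$ of a block $b$ is one plus the number of marked blocks of smaller depth that contain it.

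Each depth $d$ has the following monitors.
\begin{itemize}
\item One \emph{permanent} monitor has share $\sigma_d$ and runs in every round.
\item For each $j\le d$, one \emph{part-time} monitor has share $\sigma_j$. It runs during the marked blocks of depth $d$ and rank $j$, and its state is frozen between them.
\end{itemize}
A monitor of depth $d$ and share $\sigma$ has parameters
\begin{equation}\label{par}
h=\sigma h_{k+d},\qquad \omega=2^{-d}P_k,\qquad \Pi=200d^4P_k.
\end{equation}
It is omitted if $h<40$. These values satisfy $Kh\le\omega\le\Pi/2$. The marked blocks containing a given round have distinct ranks, so the shares of the running monitors sum to at most $2\sum_j\sigma_j<1$.

\begin{algorithm}[H]
\caption{{\scshape autoScout}}\label{a3}
\begin{algorithmic}[1]
\State Set $k=0$; create {\scshape scoutInf}$(h_0)$ and the monitors of epoch $0$
\For{$t=1,\dots,T$}
\State Get the arm $a_t$ proposed by {\scshape scoutInf} and the moves of the running monitors
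\State Draw a fair bit $\chi_t$
\State Choose at most one running monitor, each with probability equal to its share
\If{$\chi_t=0$ and the chosen monitor has picked an arm $i$}
\State With probability $1/2$, play $a_t$ and set $y=2\ell_t(a_t)-1$
\State Otherwise, play $i$ and set $y=1-2\ell_t(i)$
\State Give this monitor a random sign of mean $y$
\Else
\State Play $a_t$
\EndIf
\State Give a fair random sign to each monitor that picked an arm and has no sign yet
\State Give {\scshape scoutInf} the loss $\chi_t\ell_t(a_t)$
\State After any alarm, increase $k$ by one and create a new {\scshape scoutInf}$(h_k)$,
\Statex \qquad\quad new marks and new monitors
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analyses}
\begin{theorem}\label{t2}
There is an absolute constant $C$ such that, under Assumption 1 and for all $T\ge K\ge2$, {\scshape autoScout} satisfies
\[
R_T(S)\le C\sqrt{KT(S+1)}\qquad\text{for every }S\in\{0,\dots,T-1\}.
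\]
\end{theorem}

Appendix C contains the proof. Let $4^m\approx S+1$. From epoch $m$ onward, the regret of each epoch is bounded by Theorem \ref{t1} and is paid for by the preceding alarm. In an earlier epoch $k$, the monitors of depth $m-k$ raise an alarm before much regret builds up. The permanent monitor handles regret concentrated in a single block, and the part-time monitors handle regret spread over many blocks. Sharing rounds among monitors costs a power of $m-k$. This power multiplies only $P_k=2^{k-m}P_m$, so the sum over epochs is $\OO(P_m)$. The constant $C$ given by this proof is very large, and we have not tried to reduce it.

\section{Adaptive Adversary}
\subsection{Algorithm}
Here we use mirror descent with a floor and a constant learning rate. The regularizer behaves like the Tsallis entropy above $1/K$ and like the Shannon entropy below it. Set
\[
W=\frac{T}{S+1},\quad L=\ln\frac{eW}{K},\quad B=\sqrt{\frac{W}{KL}},\quad \gamma=\frac1{\sqrt{KW}},\quad \psi''(x)=\frac{KB}{x(1+\sqrt{Kx})}.
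\]
Let $D_\psi$ be the Bregman divergence of $p\mapsto\sum_j\psi(p_j)$.

\begin{algorithm}[H]
\caption{{\scshape floorInf}}\label{a4}
\begin{algorithmic}[1]
\State Let $p_1$ be uniform
\For{$t=1,\dots,T$}
\State Play $A_t\sim p_t$ and set $\hat\ell_t(j)=\one\{A_t=j\}\ell_t(j)/p_{t,j}$
\State Define $q$ by $\psi'(q_j)=\psi'(p_{t,j})-\hat\ell_t(j)$
\State Let $p_{t+1}$ minimize $D_\psi(p,q)$ over probability vectors with all $p_j\ge\gamma$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analyses}
\subsubsection*{Assumption 2:}
The adversary is adaptive: $\ell_t\in[0,1]^K$ is a possibly random function of the earlier actions and losses.

\begin{theorem}\label{t3}
Let $S\ge1$, $T\ge K(S+1)$ and $L=\ln\frac{eT}{K(S+1)}$. Under Assumption 2, {\scshape floorInf} satisfies $R_T(S)\le6\sqrt{KT(S+1)L}$. Conversely, for every algorithm there is an adaptive adversary with $R_T(S)\ge c\sqrt{KT(S+1)L}$, where $c>0$ is an absolute constant.
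\end{theorem}

Appendix D contains the proof. In the lower bound, the adversary computes the learner's evidence that an arm has turned good, and it shrinks the gap of that arm as the evidence grows. The learner must then pay separately at each scale of evidence.

\begin{thebibliography}{99}\small
\bibitem{agl} Y. Abbasi-Yadkori, A. Gy\"orgy and N. Lazi\'c. A new look at dynamic regret for non-stationary stochastic bandits. \emph{JMLR}, 2023.
\bibitem{alns} A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem{ab} J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 2010.
\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{ago} P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
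\bibitem{bgz} O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. \emph{NeurIPS}, 2014.
\bibitem{cllw} Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. \emph{COLT}, 2019.
\bibitem{dgs} A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem{ekmw} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
\bibitem{fk} B. Fang and D. Klabjan. Convergence analyses of online ADAM algorithm in convex setting and two-layer ReLU neural network. arXiv:1905.09356, 2019.
\bibitem{hs} E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. \emph{ICML}, 2009.
\bibitem{hw} M. Herbster and M. Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
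\bibitem{mz} T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem{page} E. S. Page. Continuous inspection schemes. \emph{Biometrika}, 1954.
\bibitem{phmh} S. Pasteris, C. Hicks, V. Mavroudis and M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. \emph{NeurIPS}, 2024.
\bibitem{sk} J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. \emph{COLT}, 2022.
\bibitem{wl} C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
\bibitem{zh} M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. Preprint, 2026.
\bibitem{zs} J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 2021.
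\bibitem{z} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\section{Appendix}
\subsection*{A\quad Extensions}
\subsubsection*{A.1\quad Unknown Horizon}
Restart {\scshape autoScout} on phases of lengths $1,2,4,\dots$, and play arbitrarily in phases shorter than $K$. A phase of length $n$ has regret $\OO(\sqrt{Kn(S+1)})$. This includes an unfinished phase, which we may pad with zero losses. The sum is geometric, so the rate of Theorem \ref{t2} holds without knowledge of $T$.

\subsubsection*{A.2\quad Stochastic Setting}
Suppose that the loss vectors are drawn independently of the learner, with means $\bar\ell_t$. Conditioning on the losses shows that Theorem \ref{t2} still applies. If some sequence of best arms for the means has at most $S$ switches, the dynamic regret $\E\sum_t(\bar\ell_t(A_t)-\min_i\bar\ell_t(i))$ is therefore $\OO(\sqrt{KT(S+1)})$.

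Now let $V=\sum_t\|\bar\ell_{t+1}-\bar\ell_t\|_\infty>0$. Split time into intervals of length $n\le T$, and on each use the arm that is best in its first round. This sequence has at most $2T/n$ segments and dynamic regret at most $2nV$. Taking $n=\min\{T,\lceil K^{1/3}(T/V)^{2/3}\rceil\}$ shows that {\scshape autoScout} has dynamic regret
\[
\OO\big(\sqrt{KT}+(KV)^{1/3}T^{2/3}\big)
\]
without knowledge of $V$. The second term matches the lower bound of \cite{bgz}.

\subsection*{B\quad Rolling Window Analysis of {\scshape scoutInf}}
\begin{lem}\label{ladder}
Let $h>0$, let $n\ge0$ be an integer, and let $y_s,\dots,y_t\in[-1,1]$ have sum at least $h+n$. There are $n+1$ rounds $l\in[s,t]$, determined by $y$ and each with $y_l>0$, that have the following property. If a scout with target $h$ is paid according to $y$ whenever it is active, and is started at the beginning of one of these rounds, then it succeeds during $[s,t]$.
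\end{lem}
\begin{proof}
Let $\Sigma_l=y_s+\dots+y_l$, with $\Sigma_{s-1}=0$. For $j=0,\dots,n$, let $t_j$ be the last $l\in[s,t]$ with $\Sigma_{l-1}\le j$. Then $\Sigma_l>j$ for all $l\in[t_j,t]$. Hence $y_{t_j}>0$ and $\Sigma_{t_j-1}\in(j-1,j]$, so the rounds $t_j$ are distinct.

A scout that is active at the beginning of $t_j$ has balance at least $\Sigma_l-\Sigma_{t_j-1}>0$ after each round $l\in[t_j,t]$, until it succeeds. It therefore cannot fail first. Since $\Sigma_t-\Sigma_{t_j-1}\ge h$, it succeeds by round $t$.
\end{proof}

For the rest of this section, fix $i,s,\theta$ as in Theorem \ref{t1}. Put $\bar n=\E[\theta-s+1]$. Let $N$ be the number of successes of all scouts in $[s,\theta]$, and let $\tau\ge s$ be the first round in which scout $i$ succeeds, possibly $\infty$. Define
\[
Y_t(j)=\one\{i_t=j\}\big((1-c_t)\ell_t(J_t)-c_t\ell_t(j)\big).
\]
Scout $j$ is paid $Y_t(j)$ whenever it is active. Given the past and the bits $\xi_{t,\cdot}$,
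\begin{equation}\label{mean}
Y_t(j)\ \text{ has mean }\ \frac{\langle p_t,\ell_t\rangle-\ell_t(j)}{2K}.
\end{equation}

\begin{lem}\label{pay}
We have $\E\sum_{t=s}^\theta(\ell_t(A_t)-\langle p_t,\ell_t\rangle)\le2KB+\bar n/B-B\,\E N$.
\end{lem}
\begin{proof}
Let $\alpha_{t,j}$ indicate that scout $j$ is active before round $t$ or that $\xi_{t,j}=1$. The payment in round $t$ is $\sum_j\alpha_{t,j}Y_t(j)$. Each arm with $\alpha_{t,j}=1$ is played in place of $J_t$ with probability $1/(2K)$. By \eqref{mean}, the payment has the same conditional mean as $\langle p_t,\ell_t\rangle-\ell_t(A_t)$.

The balances total at most $KB$ before round $s$ and are nonnegative after round $\theta$. A success closes a balance of at least $B$, and a failure closes a balance of at least $-1$. With $F$ failures, the payments therefore total at least $BN-F-KB$. Every failure, apart from at most $K$, follows a start within $[s,\theta]$. Thus $\E F\le K+\bar n/B$, and $K\le KB$ finishes the proof.
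\end{proof}

\begin{lem}\label{before}
We have $\E\sum_{t=s}^{\theta\wedge\tau}(\langle p_t,\ell_t\rangle-\ell_t(i))\le4KB$.
\end{lem}
\begin{proof}
Let $\bar T$ be a deterministic bound on $\theta$, and let $M$ be the largest value of $\sum_{l=s}^tY_l(i)$ over $s-1\le t\le\tau\wedge\bar T$. By \eqref{mean} and optional stopping, it suffices to prove $\E M\le2B$.

Generate each $J_t$ from $p_t$ and an independent uniform variable. Condition on these uniform variables and on all other basic draws, except for the bits $\xi_{t,i}$ with $t\ge s$. Consider a shadow run in which step \ref{lift} is never applied to arm $i$ from round $s$ on. In this run, $p_t$, $J_t$ and the other scouts do not depend on the remaining bits. Since the losses are fixed, the shadow values $y_t$ of $Y_t(i)$ are now deterministic. They equal the true values for $t\le\tau$.

Fix an integer $n\ge0$. If $M>B+n+1$, the partial sums of $y$ first reach $B+n$ in some round $t'<\tau$. The round $t'$ depends only on $y$. Lemma \ref{ladder} supplies $n+1$ rounds in $[s,t']$, all with $i_t=i$ because $y_t>0$. Since $\tau>t'$, we must have $\xi_{t,i}=0$ in all of them. Hence $\PP(M>B+n+1)\le(1-1/B)^{n+1}$, and
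\[
\E M\le B+1+\sum_{n\ge0}(1-1/B)^{n+1}=2B.\qedhere
\]
\end{proof}

\begin{lem}\label{after}
We have $\E\sum_{\tau<t\le\theta}(\langle p_t,\ell_t\rangle-\ell_t(i))\le2KB+2\bar n/B+B\,\E N$.
\end{lem}
\begin{proof}
For a positive vector $q$, let
\[
\phi(q)=\frac1\eta\Big(q_i^{-1/2}+\sum_j\sqrt{q_j}-2\Big)\ge0.
\]
We follow $\phi$ through one round. Since $1/(1+x)\le1-x+x^2$ for $x\ge0$, step \ref{grad} increases it by at most
\[
\hat\ell_t(i)-\langle p_t,\hat\ell_t\rangle+\eta\sum_jp_{t,j}^{3/2}\hat\ell_t(j)^2.
\]
The estimate $\hat\ell_t$ is unbiased, and the last term has conditional mean at most $2\eta\sum_j\sqrt{p_{t,j}}\le2/B$.

Step \ref{lift} increases $\phi$ by at most $1/(\eta\sqrt K)=B$, and only after a success.

Step \ref{norm} changes $\phi$ by $\frac\mu\eta\big(1-\sum_j\sqrt{p_{t+1,j}q_j}\big)$. If $\mu\ge0$, then $q\ge p_{t+1}$ coordinatewise. If $\mu<0$, then $q\le p_{t+1}$. In both cases the change is nonpositive.

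In round $\tau$, after step \ref{lift}, we have $q_i\ge1/K$ and $\sum_j\sqrt{q_j}\le\sqrt K+1$. Hence $\phi(p_{\tau+1})\le2\sqrt K/\eta=2KB$. The event $\{\tau<t\le\theta\}$ is determined before round $t$. Summing the increments over these rounds and taking expectations proves the claim.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t1}}
\begin{proof}
Add Lemmas \ref{pay}, \ref{before} and \ref{after}. The terms containing $N$ cancel, which gives \eqref{window}. Taking $\theta=s+W-1$ bounds $R^{\rm win}(W)$. Adding \eqref{window} over the segments of a sequence $v$ gives $R_T(S)\le8KB(S+1)+3T/B$. The stated choices of $B$ complete the proof.
\end{proof}

\subsection*{C\quad Switching Regret Analysis of {\scshape autoScout}}
The first three lemmas concern a single monitor with parameters $(h,\omega,\Pi)$. In them we write $u=Kh$, so that $H=uh$. For the analysis, a monitor may keep running after its alarm.

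\begin{lem}\label{earn}
Run a monitor from its initial state for a bounded random number $n$ of rounds, where the decision to run a round is made before that round's draws. Its expected earnings are at least $(\Pi-\omega)\PP(\Omega\ge\Pi\text{ at the end})-\omega\,\E n/(h\Pi)$.
\end{lem}
\begin{proof}
If $\lambda_t>0$ and step \ref{shrink} turns $x$ into $x'$, then
\[
\sum_j(x_j-x_j')=\frac{\lambda_t}{H}\sum_jx_jx_j'\ge\frac{\lambda_t}{H}\sum_j(x_j')^2=\lambda_t.
\]
Suppose that there are $N$ successes and $F$ starts. The scouts receive at least $hN-F$. The stakes begin at zero and stay nonnegative, so the signs added to them total at least $\sum_t\lambda_t-hN$. The earnings are thus at least $\sum_t\lambda_t-F$.

Let $\Omega_t$ be the bank before round $t$. Then $\E F\le\E\sum_t\Omega_t/(h\Pi)$. The update of the bank gives
\[
\lambda_t-\frac{\Omega_t}{h\Pi}\ge\Omega_{t+1}-\Omega_t-\frac{\omega}{h\Pi}.
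\]
Sum over $t$, and note that the bank starts at $\omega$ and never falls below it.
\end{proof}

A \emph{rise} of arm $i$ is an interval of at most $H$ rounds on which $r_t(i)$ has nonnegative partial sums and total at least $40u$.

\begin{lem}\label{rise}
Suppose that a monitor enters a rise in any state with bank $\Omega_0<\Pi$. With probability at least $\Omega_0/(32\Pi)$, the values $\lambda_t$ sum to at least $u$ over the rise.
\end{lem}
\begin{proof}
\emph{An early success.} Throughout the rise, the bank is at least $\Omega_0(1-H/(h\Pi))\ge\Omega_0/2$. Let $t'$ be the first round in which the partial sum of $r_t(i)$ reaches $8u$. Draw all signs in advance. Let $y_t$ be the sign of arm $i$ if $c_t=1$ and $i_t=i$, and let $y_t=0$ otherwise.

The sum of the $y_t$ from the start of the rise through $t'$ has mean at least $8u/(2K)=4h$ and variance at most $H/(2K)=h^2/2$. By Chebyshev's inequality, it is at least $2h$ with probability at least $7/8$. In that case, Lemma \ref{ladder} with $n=\lfloor h\rfloor$ supplies more than $h$ rounds. If $U_t\le\rho:=\Omega_0/(2h\Pi)$ in any of them, scout $i$ succeeds by round $t'$. The $U_t$ are independent of $y$, and $\rho h\le1$. Hence a success by round $t'$ has probability at least
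\begin{equation}\label{catch}
\frac78\big(1-(1-\rho)^h\big)\ge\frac78\cdot\frac{\rho h}{2}=\frac{7\Omega_0}{32\Pi}.
\end{equation}

\emph{Growth of the stake.} Condition on the history through the first such success, in round $t_0\le t'$. For $t\ge t_0$, let $V_t$ be the value of $H/x_i$ just after step \ref{shrink}, and put
\[
\Lambda_t=\sum_{l=t_0}^t\lambda_l,\qquad X_t=\frac12\sum_{l=t_0+1}^tr_l(i),\qquad M_t=V_t-\Lambda_t+X_t.
\]
Step \ref{shrink} adds exactly $\lambda_t$ to $H/x_i$, so $M_{t_0}\le H/h=u$. The partial sum of the rise at $t_0$ is at most $9u$. Therefore $X_t\ge-5u$ throughout, and $X_t\ge15u$ in the last round of the rise.

Let $\zeta$ be the first $t\ge t_0$ at which $\Lambda_t\ge u$, or $V_t\ge20u$, or the rise ends. For $t<\zeta$, the stake $x=x_i$ exceeds $h/20\ge2$ and is not set to zero. With $r=r_{t+1}(i)$, adding a sign to the stake in the next round changes $H/x$ in expectation by
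\[
\frac{x^2-1}{2H}\cdot H\Big(\frac{x-r}{x^2-1}-\frac1x\Big)=\frac1{2x}-\frac r2\le\frac{10}h-\frac r2.
\]
Further successes only decrease $H/x_i$. Optional stopping gives $\E M_\zeta\le u+10H/h=11u$.

We always have $V_\zeta\ge\lambda_\zeta$ and $\Lambda_\zeta-\lambda_\zeta<u$, so $M_\zeta\ge-6u$. If $\Lambda_\zeta<u$, then either $V_\zeta\ge20u$ or the rise has ended, and in both cases $M_\zeta\ge14u$. Thus $\beta=\PP(\Lambda_\zeta\ge u)$ satisfies $11\ge14(1-\beta)-6\beta$, that is, $\beta\ge3/20$. Multiplying by \eqref{catch} proves the lemma.
\end{proof}

Given an interval $I=[s,s']$, a sequence of arms $v$ and a price $a\ge0$, define the \emph{net gain through time $t$} by
\[
g(t)=\max_{s-1\le t'\le t\wedge s'}\Big\{\sum_{l=s}^{t'}r_l(v_l)-a\cdot\#\{l\in(s,t']:v_l\ne v_{l-1}\}\Big\}.
\]
It is nonnegative and nondecreasing in $t$.

\begin{lem}\label{gain}
There are an absolute constant $C_0\ge40$ and a potential $\Psi\in[0,C_0\Pi\ln(e\Pi/\omega)]$, determined by the state of the monitor, with the following property. Suppose that the monitor enters an interval $I$ of $n$ rounds without having raised its alarm, and let $\tau$ be the round of the alarm. For every fixed $v$, the net gain at price $41Kh$ satisfies
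\[
\E\,g(\tau)\le\E\,\Delta\Psi+C_0(Kh+n/h).
\]
Here $\Delta\Psi$ is the change in $\Psi$ over $I$, and both expectations are conditional on the state at entry.
\end{lem}
\begin{proof}
Cut $I$ at the switches of $v$ and after every $\lfloor H\rfloor$ rounds. Within each piece, close a chunk whenever the sum of $r_t(v_t)$ since the last cut reaches $40u$. All partial sums within a chunk are at most $41u$. Each closed chunk contains a rise, namely the suffix following its smallest partial sum, with the empty sum included. These rises are deterministic and disjoint. Let $N$ count those whose first round is at most $\tau$.

A prefix of $I$ containing $z$ switches meets at most $1+z+2n/H$ pieces, and it has at most one unfinished chunk in each. Hence
\begin{equation}\label{chunks}
g(\tau)\le41u\,(N+1+2n/H).
\end{equation}

Let $\Phi=\ln(\Omega/\omega)$ before the alarm, and let $\Phi=\ln(e\Pi/\omega)$ from the alarm on. Each round decreases $\Phi$ by at most $2/(h\Pi)$. Consider a rise of $n'$ rounds entered before the alarm with bank $\Omega_0$, and suppose that the $\lambda_t$ sum to at least $u$ on it. If the alarm occurs during the rise, $\Phi$ increases by at least $1$. Otherwise the bank ends at or above $(1-1/(h\Pi))^{n'}(\Omega_0+u)$. Since $u\le\Omega_0$, in either case $\Phi$ increases by at least $u/(2\Omega_0)-2n'/(h\Pi)$. Applying Lemma \ref{rise} to each rise gives
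\[
\E\,\Delta\Phi\ge\frac{u}{64\Pi}\,\E N-\frac{2n}{h\Pi}.
\]
Substituting into \eqref{chunks} proves the claim with $\Psi=2624\,\Pi\Phi$ and $C_0=5330$.
\end{proof}

We now turn to Algorithm \ref{a3}. Fix a sequence $v$ with at most $S$ switches, and let $m\ge0$ be the least integer with $4^m\ge S+1$. Then $P_m\le2\sqrt{KT(S+1)}$. If $h_m<1$, the regret is at most $T<P_m$, so assume $h_m\ge1$. From now on, write $u=Kh_m$.

Let $I_k$ be the set of rounds of epoch $k$, let $S_k$ be the number of switches of $v$ inside $I_k$, and put
\[
D_k=\sum_{t\in I_k}\big(\ell_t(a_t)-\ell_t(v_t)\big),\qquad r_t(i)=(1-\chi_t)\big(\ell_t(a_t)-\ell_t(i)\big).
\]
The bit $\chi_t$ is independent of $a_t$ and of the past, which determines whether $t\in I_k$. Therefore
\begin{equation}\label{half}
\E D_k=2\,\E\sum_{t\in I_k}r_t(v_t)=2\,\E\sum_{t\in I_k}\chi_t\big(\ell_t(a_t)-\ell_t(v_t)\big).
\end{equation}

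\begin{lem}\label{early}
For $k<m$ and $d=m-k$,
\[
\E D_k\le\OO\Big(u\,\E S_k+d^{10}P_k+u\,\frac{\E|I_k|+W_{k+1}}{W_m}\Big),
\]
with an absolute implied constant.
\end{lem}
\begin{proof}
Condition on the history before epoch $k$. Let all components of this epoch run through round $T$, ignoring alarms. The true epoch ends in the round $\theta$ of the first alarm, or at $\theta=T$ if there is none.

Condition also on the bits $\chi_t$ and on the randomness of this epoch's copy of {\scshape scoutInf}. That copy does not depend on the monitors, so the table $r$ is now fixed. A running monitor of share $\sigma$ that picks arm $i$ receives a fresh sign of mean $\sigma r_t(i)$. It therefore plays the sign game on the table $\sigma r$.

For a block $b$ of depth $d$, let $g_b(t)$ be the net gain of $v$ on $b$, for the table $r$ and price $41u$. Put $g_b=g_b(\infty)$. Let $E_b$ be the event that the epoch reaches the first round of $b$. Then
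\begin{equation}\label{split}
\sum_{t\in I_k}r_t(v_t)\le41uS_k+\sum_b\one_{E_b}\,g_b(\theta).
\end{equation}

Consider a monitor of depth $d$ and share $\sigma$ that runs during $b$, with alarm time $\tau$. It has $h=\sigma h_m$, so both its table and its price are scaled by $\sigma$. Also $|b|\le uh_m$. On $E_b$, and conditionally on the past, Lemma \ref{gain} gives
\begin{equation}\label{block}
\E\,g_b(\tau)\le\frac{\E\,\Delta_b\Psi}{\sigma}+\frac{2C_0u}{\sigma^2}.
\end{equation}
If this monitor is omitted, then $g_b\le uh_m\le40u/\sigma$, and \eqref{block} holds with $\Psi=0$ and $\tau=\infty$.

By \eqref{par}, all potentials of depth $d$ lie in $[0,\bar\Psi]$ with $\bar\Psi=\OO(d^5P_k)$. Since $u\le P_k$,
\[
Z:=\frac{\bar\Psi}{\sigma_d}+\frac{2C_0u}{\sigma_d^2}=\OO(d^7P_k).
\]
Call $b$ \emph{heavy} if $g_b>2Z$, and \emph{light} otherwise.

\emph{Heavy blocks.} For the permanent monitor, \eqref{block} gives $\E\,g_b(\tau)\le Z$ on $E_b$. If $\tau\notin b$, then $g_b(\tau)=g_b>2Z$. Thus $\PP(\tau\in b\mid E_b)\ge1/2$ for heavy $b$, which implies $\sum_{b\text{ heavy}}\PP(E_b)\le2$. As $\theta\le\tau$,
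\begin{equation}\label{heavy}
\E\sum_{b\text{ heavy}}\one_{E_b}\,g_b(\theta)\le2Z.
\end{equation}

\emph{Light blocks.} For any block $b$ of depth $d$, let $E_b'$ be the event that $E_b$ holds and $b$ is marked. On $E_b'$, let $\tau_b$ and $\Delta_b\Psi$ refer to the part-time monitor of depth $d$ that runs during $b$. Whether $b$ is light or heavy,
\[
g_b\one\{b\text{ light}\}\le g_b(\tau_b)+2Z\,\one\{\tau_b\in b\}.
\]
The mark of $b$ has probability $\sigma_d$ and is independent of the past and of $\nu_b$. Hence \eqref{block} gives
\[
\PP(E_b)\,g_b\one\{b\text{ light}\}\le\frac1{\sigma_d}\E\Big[\one_{E_b'}\Big(\frac{\Delta_b\Psi}{\sigma_{\nu_b}}+2Z\,\one\{\tau_b\in b\}\Big)\Big]+32C_0u\,\E\big[\one_{E_b}\nu_b^4\big].
\]
Sum over all blocks of depth $d$. The blocks reached form an initial segment, so the increments of each of the $d$ part-time potentials telescope to at most $\bar\Psi$. At most one block satisfies both $E_b'$ and $\tau_b\in b$, because an alarm ends the epoch. The first terms therefore sum to at most
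\begin{equation}\label{light}
\frac{d\bar\Psi}{\sigma_d^2}+\frac{2Z}{\sigma_d}=\OO(d^{10}P_k).
\end{equation}

For the second terms, let $b^+$ be the block of depth one containing $b$. The rank $\nu_b$ depends only on marks within $b^+$, so it is independent of the event $E_{b^+}$ that the epoch reaches $b^+$. Moreover, $\nu_b-1$ is a sum of independent bits with total mean below $1/2$, so $\E\nu_b^4=\OO(1)$. The blocks of depth one that are reached contain at most $(|I_k|+2W_{k+1})/W_m$ blocks of depth $d$. Since $E_b\subseteq E_{b^+}$,
\begin{equation}\label{rank}
\sum_b\E\big[\one_{E_b}\nu_b^4\big]\le\OO\Big(\frac{\E|I_k|+W_{k+1}}{W_m}\Big).
\end{equation}
Insert \eqref{heavy}, \eqref{light} and \eqref{rank} into \eqref{split}, remove the conditioning, and apply \eqref{half}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t2}}
\begin{proof}
Let $G_k$ be the total earnings of the monitors in epoch $k$, and let $\pi_k$ be the probability that this epoch takes place. An alarm in epoch $k$ requires a monitor to exist, and hence $h_{k+1}\ge1$. So there are finitely many epochs, and each has a valid parameter $B=h_k$.

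When a monitor's pick $i$ is acted on, its sign has mean $\ell_t(a_t)-\ell_t(i)$, and arm $i$ replaces $a_t$ with probability $1/2$. All other signs have mean zero. The regret against $v$ therefore equals
\begin{equation}\label{total}
\sum_k\big(\E D_k-\tfrac12\E G_k\big).
\end{equation}

The monitors of depth $d$ run for at most $2T$ rounds in total, and each has $h\ge\sigma_dh_{k+d}$. By \eqref{par}, their costs in Lemma \ref{earn} total at most
\[
\frac{2T\cdot2^{-d}P_k}{\sigma_dh_{k+d}\cdot200d^4P_k}=\frac{P_k}{25d^2}.
\]
Every monitor has $\Pi-\omega\ge100P_k=50P_{k+1}$, and epoch $k+1$ takes place only after an alarm. Lemma \ref{earn} thus gives
\begin{equation}\label{profit}
\tfrac12\E G_k\ge25P_{k+1}\pi_{k+1}-P_k\pi_k.
\end{equation}

Next let $k\ge m$. Condition on the history before epoch $k$ and on all randomness other than that of this epoch's copy of {\scshape scoutInf}. The copy then faces the fixed losses $\chi_t\ell_t$, and the end of the epoch is a stopping time for it. Apply \eqref{window} to each segment of $v$, and use \eqref{half} together with $Kh_k(S+1)\le P_k$. This yields
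\begin{equation}\label{late}
\E D_k\le2\big(8Kh_k(S+1)+3T/h_k\big)\pi_k\le22P_k\pi_k.
\end{equation}

By \eqref{profit} and \eqref{late}, the quantity \eqref{total} is at most
\[
\sum_{k<m}\E D_k+\sum_{k\ge0}\big(23P_k\pi_k-25P_{k+1}\pi_{k+1}\big)\le\sum_{k<m}\E D_k+23P_0.
\]
It remains to sum Lemma \ref{early}. First, $u\sum_kS_k\le u4^m=P_m$. Second,
\[
\sum_{k<m}(m-k)^{10}P_k\le P_m\sum_{d\ge1}d^{10}2^{-d}=\OO(P_m).
\]
Third, $\sum_{k<m}(|I_k|+W_{k+1})\le2T$ and $uT/W_m\le2u4^m=2P_m$. The regret is therefore $\OO(P_m)=\OO(\sqrt{KT(S+1)})$.
\end{proof}

\subsection*{D\quad Switching Regret Analyses for an Adaptive Adversary}
\begin{lem}\label{hard}
Let $K'=K-1$, and let $n$ be an integer with $\Gamma:=\ln(n/K')\ge16$. There is a distribution over pairs, each consisting of an adaptive adversary for $n$ rounds and a sequence with at most one switch, under which every algorithm has expected regret at least $\sqrt{K'n\Gamma}/372$.
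\end{lem}
\begin{proof}
Put $\alpha=\sqrt{K'\Gamma/n}$. Then $\ln\frac1{4\alpha}=\frac12\Gamma-\frac12\ln\Gamma-\ln4\ge\Gamma/4\ge4$.

\emph{Construction.} Arm $K$ always has loss $1/2$. For $j\le K'$, define
\[
Q_{1,j}=\frac1n,\qquad \delta_{t,j}=\min\Big\{\frac14,\frac{\alpha}{Q_{t,j}}\Big\},\qquad Q_{t+1,j}=w_{t,j}Q_{t,j}+\frac1n.
\]
Here $w_{t,j}=1$ if $A_t\ne j$. If $A_t=j$, then $w_{t,j}$ is the likelihood ratio of the observed loss under the Bernoulli law of mean $\frac12-\delta_{t,j}$ against that of mean $\frac12+\delta_{t,j}$.

Under $\PP_0$, each loss $\ell_t(j)$ with $j\le K'$ is a fresh Bernoulli variable of mean $\frac12+\delta_{t,j}$, and the comparator always plays arm $K$. For $s\le n$ and $j\le K'$, the law $\PP_{s,j}$ differs only in that $\ell_t(j)$ has mean $\frac12-\delta_{t,j}$ for $t\ge s$. Its comparator plays arm $K$ before round $s$ and arm $j$ from then on. Choose $\PP_0$ with probability $1/2$, and otherwise choose $(s,j)$ uniformly. Let $R$ be twice the resulting expected regret.

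\emph{Change of measure.} Each comparator has the smallest conditional mean loss in every round. Under $\PP_{s,j}$, playing an arm other than $j$ in a round $t\ge s$ costs at least $\delta_{t,j}$. The density of $\PP_{s,j}$ with respect to $\PP_0$, on the observed history through $A_t$, is $\prod_{l=s}^{t-1}w_{l,j}$. Since $Q_{t,j}=\frac1n\sum_{s\le t}\prod_{l=s}^{t-1}w_{l,j}$, we get $\E_0Q_{t,j}\le1$ and
\begin{equation}\label{two}
\E_0\sum_{t,j}\delta_{t,j}\one\{A_t=j\}\le R,\qquad \E_0\sum_{t,j}Q_{t,j}\delta_{t,j}\one\{A_t\ne j\}\le K'R.
\end{equation}

\emph{A concave potential.} Let $f(q)=\int_0^q\max\{0,\ln(1/x)\}\,dx$. Then $f$ is concave, $0\le f\le1$, and $f(q)+q\ln q$ is convex. Drop the indices and condition on the past and on $A_t=j$. Under $\PP_0$, the ratio $w$ has mean one, and
\[
\E_0[w\ln w]\le\E_0(w-1)^2=\frac{4\delta^2}{1/4-\delta^2}\le22\delta^2.
\]
Jensen's inequality gives $\E_0f(wQ)\ge f(Q)-22Q\delta^2\ge f(Q)-22\alpha\delta$. By concavity, the addition of $1/n$ that produces $Q_{t,j}$ raises $f$ by at least $f'(Q_{t,j})/n$. Summing over $t$ and $j$ and using \eqref{two},
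\begin{equation}\label{pot}
\frac1n\,\E_0\sum_{t,j}f'(Q_{t,j})\le K'+22\alpha R.
\end{equation}

\emph{Counting.} Work under $\P\!_0:=\PP_0$, and choose $(t,j)$ uniformly from $[n]\times[K']$. At least one of the following four events occurs.
\begin{enumerate}
\item $Q_{t,j}\le4\alpha$. By \eqref{pot}, this has probability at most $\frac14+88\alpha R/(K'\Gamma)$.
\item $Q_{t,j}>4\alpha$ and $A_t\ne j$. Here $Q_{t,j}\delta_{t,j}=\alpha$, so by \eqref{two} the probability is at most $R/(\alpha n)$.
\item $4\alpha<Q_{t,j}\le4$ and $A_t=j$. Here $\delta_{t,j}\ge\alpha/4$, so by \eqref{two} the probability is at most $4R/(\alpha n)$.
\item $Q_{t,j}>4$. By Markov's inequality, this has probability at most $\frac14$.
\end{enumerate}
Since $\alpha n=K'\Gamma/\alpha=\sqrt{K'n\Gamma}$, we obtain $\frac12\le93R/\sqrt{K'n\Gamma}$. The expected regret is $R/2$, which proves the lemma.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t3}}
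\begin{proof}
\emph{Lower bound.} If $T<e^{16}K(S+1)$, then $L\le17$ and \eqref{low} suffices. Otherwise let $z=\lfloor(S+1)/2\rfloor\ge(S+1)/3$ and $n=\lfloor T/z\rfloor\ge T/(2z)\ge T/(S+1)$. Concatenate $z$ independent draws from Lemma \ref{hard}, and pad with zero losses. The comparator has at most $2z-1\le S$ switches. The lemma applies to each part conditionally on the earlier parts, so the average regret is at least
\[
\frac{z}{372}\sqrt{(K-1)\,n\ln\frac n{K-1}}\ge c\sqrt{KT(S+1)L}.
\]
Some fixed outcome of the $z$ draws attains at least this average. It specifies an adaptive adversary and a deterministic comparator.

\emph{Upper bound.} The update defining $q$ is valid because $\psi'(x)\to-\infty$ as $x\to0$. Consider a segment on which the comparator plays arm $i$. Let $p^*$ give mass $\gamma$ to each other arm and the remaining mass to $i$. Replacing arm $i$ by $p^*$ costs at most $K\gamma$ per round.

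The three-point identity and the Pythagorean inequality for Bregman projections give
\[
\langle\hat\ell_t,p_t-p^*\rangle\le D_\psi(p^*,p_t)-D_\psi(p^*,p_{t+1})+D_\psi(p_t,q).
\]
Since $q\le p_t$ and $\psi''$ is decreasing,
\[
D_\psi(p_t,q)\le\langle\hat\ell_t,p_t-q\rangle\le\sum_j\frac{\hat\ell_t(j)^2}{\psi''(p_{t,j})}.
\]
The conditional mean of the right side is at most $\sum_j(1+\sqrt{Kp_{t,j}})/(KB)\le2/B$.

For a feasible $p$, each coordinate $j\ne i$ contributes at most $\int_0^{p_j}x\psi''(x)\,dx\le KBp_j$ to $D_\psi(p^*,p)$. Coordinate $i$ contributes at most $\int_\gamma^1\psi''(x)\,dx\le KB(2+\ln\frac1{K\gamma})$, as one sees by splitting the integral at $1/K$. Hence $D_\psi(p^*,p)\le3KBL$, wherever the segment begins. Telescoping on each segment gives
\[
R_T(S)\le3KBL(S+1)+\frac{2T}{B}+K\gamma T\le6\sqrt{KT(S+1)L}.\qedhere
\]
\end{proof}

\end{document}
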